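# Average Consensus: How Little Can Agents Remember?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging algorithms for dynamic networks are intended for small devices, which makes their memory requirement a basic question. We consider $n$ deterministic, anonymous agents that must approximate the average of binary inputs within a fixed error $0<\varepsilon<1/2$. Their links are bidirectional, change arbitrarily, and connect the network in every round. We show that the number of bits an agent must keep between rounds depends on two facilities: a *clock*, meaning free read-only access to a common round number, and *handshakes*, meaning three exchanges per round with individually addressed neighbors.

With both facilities, $O(\log\log n)$ bits suffice, in polynomial time and without knowledge of $n$. Agents that can only broadcast need $\Omega(\log n)$ bits, even if they have a clock and know $n$. Agents that have no clock, may wake up at different times, and do not know $n$ need $\Omega(\log n)$ bits, even with handshakes and even if the network is a single ring in every round. Both lower bounds apply to arbitrary deterministic algorithms, and both are tight.

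## 1 Introduction

### 1.1 Averaging with scarce memory

In the average consensus problem, each agent $i$ receives an input $\mu_i$, and all outputs should approach $\bar\mu=(\mu_1+\dots+\mu_n)/n$. Charron-Bost and Lambein-Monette [6] solve it in polynomial time for anonymous agents that broadcast over a changing bidirectional network about which they know nothing. In their MaxMetropolis algorithm, an agent stores only its estimate and the largest degree it has seen.

The degree takes $\log n$ bits, and the estimate is a real number. Estimates can be rounded, but the usual update rules then need polynomially many levels [11]. With fewer levels, the agents can be lined up in a staircase on which neighbors look alike while the two ends disagree. Logarithmic memory therefore appears twice, even when a crude approximation would do.

On a fixed network of bounded degree, a more ingenious algorithm achieves constant memory [9]. We ask whether any algorithm can go below logarithmic memory on a dynamic network.

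### 1.2 Contribution

We study *$\varepsilon$-averaging*: the inputs are bits, and from some round on every output must be within $\varepsilon$ of $\bar\mu$. For $\varepsilon\geq1/2$, the constant output $1/2$ is a solution. For every fixed $0<\varepsilon<1/2$, over networks of unknown size that are bidirectional and connected in every round, we obtain the following memory bounds, in bits per agent.

| | Broadcast | Handshakes |
|---|---|---|
| No clock, staggered wake-ups | $\Theta(\log n)$ | $\Theta(\log n)$, already on rings |
| Clock, not counted as memory | $\Theta(\log n)$, even if $n$ is known | $O(\log\log n)$ |

The last entry (Theorem 2) shows that the logarithmic barrier can be broken deterministically. The agents conserve the sum of their estimates exactly, although only polylogarithmically many distinct estimates are in use at any time. A recursive schedule keeps changing which estimates these are. Given a bound $N\ge n$, the same method decides exact majority with $O(\log\log N)$ bits.

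Neither facility can be removed. Theorem 3 shows that broadcasting agents with few states cannot distinguish a network with almost all inputs $0$ from one of the same size with almost all inputs $1$. Its proof uses large degrees. Theorem 4 treats clockless agents on rings, where degrees reveal nothing. There, linear programming duality extracts a potential function from an arbitrary algorithm, and the adversary builds a staircase for that potential. A simple broadcast algorithm matches both lower bounds (Theorem 1).

The lower bounds also apply to majority, since a majority algorithm solves $\frac14$-averaging by outputting $\frac14$ or $\frac34$.

### 1.3 Related works

Nedić, Olshevsky, Ozdaglar and Tsitsiklis [11] give tight bounds on the error caused by quantization, for a family of update rules. Hendrickx, Olshevsky and Tsitsiklis [9] compute rounded averages on fixed port-numbered graphs with memory that depends only on the degree, and leave time-varying graphs open. Handshakes in our sense are used by the load-balancing algorithm of Olshevsky and Tsitsiklis [12]. Randomization, which we exclude, allows quite different methods [5].

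Di Luna and Viglietta compute exact averages in anonymous dynamic networks in linear time [7], and also with polynomial memory [8]. Logarithmic working memory has been achieved for counting, and for bounding the size of the network, in the presence of leaders [4, 10]. The closest lower bounds that we know are those of Parzych and Daymude [13], on the memory needed to terminate a broadcast. We know of no published sublogarithmic deterministic averaging algorithm for dynamic networks, and no published logarithmic lower bound for general algorithms at constant accuracy.

Several of our tools have precedents. Indistinguishability through coverings goes back to Angluin [1]. Comparing the sizes of two classes by counting the edges between them is central to [7]. Sums of the largest loads are compared with a concave barrier in [4] to prove convergence; we use such a barrier to prevent it. The expansion of a discounted solution near discount $1$ follows Blackwell [3], and our recursion resembles Bennett's pebbling [2].

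Section 2 sets up the model. Sections 3 and 4 give the two algorithms, Sections 5 and 6 give the two lower bounds, and Section 7 lists what remains open.

## 2 Preliminaries

### 2.1 Mathematical toolbox

Logarithms are binary. Graphs are simple and undirected. We use the following case of the spectral bound in [6, Section 5], which derives from [11].

**Lemma 1.** Let $A$ be a symmetric, stochastic, irreducible $n\times n$ matrix with positive diagonal, whose positive entries are at least $1/n$. If the entries of $v$ sum to zero, then $\|Av\|_2\le(1-n^{-3})\|v\|_2$.

We also need a comparison of concave functions.

**Lemma 2.** Let $W$ and $B$ be concave and piecewise linear on an interval. If $\theta$ is a one-sided slope of $W$ at $y$ and of $B$ at $k$, then $W(y)-B(y)\ge W(k)-B(k)$.

*Proof.* Add the inequalities $W(k)\le W(y)+\theta(k-y)$ and $B(y)\le B(k)+\theta(y-k)$. ∎

### 2.2 Computing model

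All agents run the same deterministic algorithm in synchronous rounds. The input $\mu_i\in\{0,1\}$ determines the initial state, and the state determines the output. For each round an adversary chooses a connected graph on the agents. As in [6], $\mathfrak G$ denotes the class of these graph sequences. In a *dynamic ring*, each graph is a single cycle through all agents. "Time $t$" means the end of round $t$.

There are two modes of communication.

* **Broadcast.** The next state of an agent depends on its own state and on the multiset of its neighbors' states.
* **Handshakes.** In each round, the adversary numbers the links at each agent afresh; these numbers are its *ports*. The round consists of three successive exchanges over the same graph. An agent may send different messages on different ports, and knows the port on which each message arrives.

There are also two modes of timing.

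* **Clock.** All agents start in round $1$, and their instructions may depend on the round number.
* **No clock.** The instructions are the same in every round, and *wake-ups are staggered*. At least one agent is awake initially. The others are *dormant* and send nothing. A dormant agent enters its initial state at the end of the first round in which it has an awake neighbor, or earlier if the adversary so chooses.

Broadcast without a clock is the weakest of the four models. Unless stated otherwise, one algorithm must work for all $n$.

Let $s(n)$ be the number of states that occur between rounds in executions with $n$ agents. The *memory* of the algorithm is $\log s(n)$. Neither the clock nor scratch space used within a round is counted.

## 3 Averaging with logarithmic memory

We begin with the upper bound for the weakest model. The agents try candidate values $p/q$ for the average. Each agent repeatedly adds $q\mu_i-p$ to a balance, which it smooths with its neighbors by a rounded form of the FixedWeight rule of [6]. A wrong candidate makes the balances overflow.

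A *candidate* is a pair of integers $(q,p)$ with $q\ge1$ and $0\le p\le q$. Candidates are ordered lexicographically. We write $[\,\cdot\,]$ for rounding toward zero.

> **Algorithm 1, for agent $i$.** Keep $\mu_i$. Initially $(q,p)=(1,0)$ and $x_i=0$. In each round:
> 1. If some neighbor has a larger candidate, adopt the largest one and set $x_i\leftarrow0$.
> 2. Otherwise set $x_i\leftarrow x_i+q\mu_i-p+\sum_j[(x_j-x_i)/q]$, summing over the neighbors with the same candidate. If now $|x_i|>10q^5$, move to the next candidate and set $x_i\leftarrow0$.
> 3. Output $p/q$.

**Theorem 1.** Over $\mathfrak G$, with broadcast and no clock, Algorithm 1 uses $O(\log n)$ bits, and all its outputs are eventually equal to $\bar\mu$.

*Proof.* Let $k=\sum_i\mu_i$. We show that no agent passes the candidate $(n,k)$, by considering the execution up to a hypothetical first overflow with this candidate.

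Within $2n$ rounds of the appearance of this candidate, all agents are awake and hold it. Each update of a balance under this candidate is a convex combination of such balances, plus an error of size at most $2n$. So $|x_i|\le4n^2$ until everyone has joined.

Afterwards $x(t)=A(t)x(t-1)+e(t)$, where $A(t)$ satisfies Lemma 1 and $\|e(t)\|_2\le2n^{3/2}$. The entries of $e(t)$ sum to zero, because the rounded transfers are antisymmetric and $\sum_i(n\mu_i-k)=0$. Hence the mean balance is constant, and the deviation from it has norm at most $\max(4n^{5/2},2n^{9/2})$. No overflow occurs.

There are thus $O(n^7)$ states. Candidates never decrease, so eventually all agents keep the same candidate $(q,p)$ forever. The sum of the balances then changes by $qk-pn$ in every round. Since it is bounded, $p/q=k/n$. ∎

## 4 Sublogarithmic memory with a clock and handshakes

The clock lets the meaning of a state change with time. We use this to move a small set of permitted values across a very fine grid. Handshakes let the agents return to permitted values without any rounding error in the sum.

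**Theorem 2.** For every $0<\varepsilon<1/2$, there is an algorithm with a clock and handshakes that solves $\varepsilon$-averaging over $\mathfrak G$ without knowledge of $n$. It uses $O(\log\log n+\log(1/\varepsilon))$ bits, and its outputs are correct after $(n/\varepsilon)^{O(1)}$ rounds.

In the same model, agents that know a bound $N\ge n$ can decide whether $\bar\mu>1/2$ with $O(\log\log N)$ bits in $N^{O(1)}$ rounds.

The main component is a *test*. Its parameters are a bound $N\geq n$, a *level* $J\ge0$, and a dyadic interval $[\alpha,\beta]\subseteq[0,1]$ of length $\gamma\le 1/2$. The test may stop with the verdict *high*, certifying $\bar\mu\ge\alpha$, or *low*, certifying $\bar\mu\le\beta$. It may also end without a verdict.

Put $\ell=J+1+\log(1/\gamma)$. Each agent holds a value $x_i\in[0,1]$, which is a multiple of $2^{-\ell}$ and initially equals $\mu_i$. The sum of the values never changes. An agent stores its value as one of $\ell^{O(1)}$ *names*, and the round number determines which value each name denotes. We measure progress with
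$$f(\theta)=\sum_i|x_i-\theta|.$$

### 4.1 Technical preliminaries

#### 4.1.1 Floods and matchings

In $N$ rounds of flooding, all agents learn the disjunction of one bit from each agent. They can therefore follow a common program, each keeping a copy of $O(\log\ell)$ bits of control variables. We pad every loop and branch to its worst-case length, so that the position in the program can be read from the clock.

Let $X$ be a nonempty proper set of agents. One round yields a matching between $X$ and its complement. First, neighbors exchange states. Second, each agent of $X$ with a neighbor outside $X$ proposes to the one on its lowest such port. Third, each agent that received proposals accepts the one on its lowest port. Since the graph is connected, the matching is nonempty.

#### 4.1.2 Teams

Anonymous agents may be unable to single out an individual. They can, however, find many sets of the same unknown size.

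**Lemma 3.** Let $U$ be a nonempty set of agents with a common name. With $O(\log\ell)$ bits and $(N\ell)^{O(1)}$ rounds, the agents can mark disjoint nonempty sets $U_1,\dots,U_r$, called *teams*, such that:

* $U_1\subseteq U$, all teams have the same size, and the members of each team have a common name;
* either $r=2\ell$, or $r<2\ell$ and the teams cover all agents.

*Proof.* Start with the single team $U_1=U$. Each team will be either *intact* or *broken* into two nonempty pieces, and $U_1$ will always be intact. The *color* of an agent consists of its name, its team if any, and its piece if any.

Let $X$ be the union of the intact teams. While $r<2\ell$ and $X$ is not everyone, compute a matching out of $X$. By flooding once for each pair of colors, select a pair that occurs on a matched edge. The matched edges with these colors join a subset $A$ of an intact team $U_i$ to a set $B$ outside $X$. The set $B$ has a single color, and $|A|=|B|$. One more flood tells which of the following cases holds.

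1. $A=U_i$. Then $B$ is too large to lie in a piece of a broken team, so it is disjoint from all teams. Make it a new intact team.
2. $A\ne U_i$ and $i>1$. Break $U_i$ into $A$ and $U_i\setminus A$.
3. $A\ne U_i$ and $i=1$. Erase all marks and start again with $U_1=A$.

The third case shrinks $U_1$, so it occurs fewer than $n$ times. The other two cases occur at most $4\ell$ times in a row. ∎

#### 4.1.3 Lossless rounding

A *peg set* consists of at most $3\ell$ multiples of $2^{-\ell}$ in $[0,1]$, including $0$ and $1$, such that consecutive pegs differ by a power of two. Its *codebook* consists of the pegs $u$ and of the numbers $u\pm2^{-i}$ that lie in $[0,1]$, for $1\le i\le\ell$. It has $O(\ell^2)$ elements.

**Lemma 4.** Let a peg set be given by the clock. With $O(\log\ell)$ bits and $(N\ell)^{O(1)}$ rounds, the agents either reach a correct verdict or bring all values into the codebook. In the second case, the sum is preserved and $f$ does not increase at any peg.

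*Proof.* While some value lies outside the codebook, apply Lemma 3 to the holders of one name for such a value. Let $\Sigma$ be the sum of the $r$ team values. If $r<2\ell$, then $\bar\mu=\Sigma/r$, and comparing $\Sigma$ with $r\alpha$ gives a verdict.

Otherwise, choose consecutive pegs $u<v$ with $u\le\Sigma/r\le v$. Suppose that $\Sigma/r\le(u+v)/2$; the other case is symmetric. Write
$$\Sigma-ru=h(v-u)+\sum_{i=1}^{\ell}b_i2^{-i},$$
where $h\in\{0,\dots,\ell\}$, the $b_i$ are bits, and the last sum is less than $v-u$. For $i\le\ell$, give team $i$ the value $u+b_i2^{-i}$. Give $h$ of the other $\ell$ teams the value $v$, and give the remaining teams the value $u$.

The teams have equal sizes, so the total is preserved. All new values lie in $[u,v]$. Hence, for any peg $\theta$, their distances to $\theta$ add up to $|\Sigma-r\theta|$, which is at most the previous sum of distances. The number of agents outside the codebook has decreased, so $N$ repetitions suffice.

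No agent needs to store $\Sigma$. Any binary digit of any team value can be announced by one flood. Column addition, with a carry of $O(\log\ell)$ bits, then performs the comparisons and produces the digits of $\Sigma-ru$ one at a time. Since $v-u$ is a power of two, these digits give $h$ and the $b_i$ directly. An agent retains only $h$, the index of $u$, and the digit for its own team. ∎

### 4.2 Moving the pegs

The following procedure takes two consecutive pegs $a<c$ and adds their midpoint $b$ to the peg set. Let $a'=(a+b)/2$ and $c'=(b+c)/2$.

> **Algorithm 2, $\mathrm{Split}_j(a,c)$.**
>
> If $j=0$:
> 1. Let $X=\{i:x_i\le b\}$. Stop the test with *high* if $X$ is empty, and with *low* if $X$ is everyone.
> 2. Compute a matching out of $X$. Each matched pair replaces its values $x\le b<y$ by $b$ and $x+y-b$.
> 3. Add the peg $b$ and apply Lemma 4.
>
> If $j>0$:
> 1. Call $\mathrm{Split}_{j-1}$ on $(a,c)$, then on $(a,b)$, then on $(b,c)$.
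> 2. Remove the peg $b$ and call $\mathrm{Split}_{j-1}(a',c')$.
> 3. Remove the pegs $a'$ and $c'$.

The test is the call $\mathrm{Split}_J(\alpha,\beta)$. Its initial pegs are the endpoints of the dyadic subintervals of $[0,1]$ that contain $[\alpha,\beta]$.

By induction, $\mathrm{Split}_j(a,c)$ holds at most $2j+1$ additional pegs at once, and their distances from $a$ are multiples of $2^{-j-1}(c-a)$. Every gap between consecutive pegs is a power of two. So all peg sets that arise are valid, and their succession does not depend on the execution.

Between calls of $\mathrm{Split}_0$, the values are named in the most recent codebook. The temporary value $x+y-b$ is named by the pair of names of $x$ and $y$. The test therefore uses $O(\log\ell)$ bits and $4^J(N\ell)^{O(1)}$ rounds. Its verdicts are correct, because every threshold $b$ lies in $[\alpha,\beta]$.

**Lemma 5.** Suppose that $\mathrm{Split}_j(a,c)$ ends without a verdict, and let $f$ and $f'$ be the progress function before and after the call. Then
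$$f'(b)\le\frac{f(a)+f(c)}2-\Big(\frac32\Big)^j\,\frac{c-a}2 .$$

*Proof.* Let $j=0$. Step 2 moves the values of each pair closer together and preserves their sum, so it increases $f$ nowhere. Afterwards each agent contributes a nonnegative amount to $f(a)+f(c)-2f(b)$, and an agent with value $b$ contributes $c-a$. Step 3 does not increase $f(b)$. This proves the case $j=0$. It also shows that $f$ never increases at a point while that point is a peg.

Let $j>0$. Fix the chord joining $(a,f(a))$ to $(c,f(c))$ at the start of the call. The *depth* of a point is the amount by which the current progress function lies below this chord. The points $a$ and $c$ keep nonnegative depth. Put $D=(3/2)^{j-1}(c-a)/2$ and apply the induction hypothesis to the four calls.

The first call gives $b$ depth at least $D$. The next two give each of $a'$ and $c'$ depth at least $D/2+D/2=D$. The last gives $b$ depth at least $D+D/2$, as required. ∎

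### 4.3 Proof of the theorem

Initially $f\le n$ on $[0,1]$, and $f$ is never negative. By Lemma 5, a test reaches a verdict whenever $(3/2)^J\gamma>2n$. Let $J(n)$ be the least such level.

For $\varepsilon$-averaging, let $\gamma$ be a power of two in $(\varepsilon/4,\varepsilon/2]$. The agents run epochs $N=1,2,\dots$. In epoch $N$ they treat each of the $1/\gamma$ dyadic intervals of length $\gamma$ in turn. For each interval they run the tests of levels $0,\dots,J(N)$, each starting from the inputs, and idle as soon as they have a verdict. At the end of the epoch they set their output to the largest $\alpha$ whose verdict was *high*, or to $0$ if there was none.

If $N\ge n$, every interval receives a correct verdict, so the error is at most $2\gamma\le\varepsilon$. No test above level $J(n)$ is run in such an epoch.

If $N<n$, floods may fail and the results may be meaningless. An agent then skips any instruction that it cannot carry out. Its registers keep their prescribed sizes, and the levels are at most $J(N)\le J(n)$.

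Thus $\ell=O(\log(n/\varepsilon))$ throughout, and storing the output takes another $O(\log(1/\varepsilon))$ bits. The first $n$ epochs last $(n/\varepsilon)^{O(1)}$ rounds.

For majority with a known $N$, let $\gamma$ be the largest power of two below $1/(4N)$. Run one test of level $J(N)$ on $[\frac12+\gamma,\frac12+2\gamma]$. If $\bar\mu>\frac12$, then $\bar\mu\ge\frac12+\frac1{2N}>\frac12+2\gamma$. So the verdict is *high* exactly when $\bar\mu>\frac12$. ∎

## 5 A clock alone does not help

A broadcasting agent with $s$ states must confuse two of the numbers $0,\dots,s$ when it counts its neighbors. We use this confusion to hide a small change in the ratio between the sizes of two groups. Along a chain of groups, the small changes accumulate.

**Theorem 3.** Fix $\varepsilon<1/2$. Every broadcast algorithm that solves $\varepsilon$-averaging over the networks of $\mathfrak G$ with $n$ agents has $s(n)=\Omega(n^{1/4})$. This holds even if the algorithm has a clock and is designed for this value of $n$.

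*Proof.* Write $s=s(n)$ and $\gamma=\frac12(\frac12-\varepsilon)$, and suppose that $n\ge Cs^4$ for a large constant $C=C(\varepsilon)$. Let $\mu$ have $\lceil\gamma n\rceil$ ones, and let $\mu'$ have that many zeros. Their averages differ by more than $2\varepsilon$. We build executions from $\mu$ and $\mu'$ that have the same set of states in every round, which contradicts correctness.

**Templates and clones.** Let $K=2s$ and $R=\lceil2/\gamma\rceil$. List the pairs
$$(RK,K),\ (RK-1,K),\ \dots,\ (K,K),\ (K,K+1),\ \dots,\ (K,RK)$$
as $(w_i,w'_i)$. Both coordinates have the same sum $\Sigma\le2R^2K^2$.

Let $(u,u')$ be the numbers of occurrences of one input value in $\mu$ and $\mu'$. Both are at least $\gamma n$. We claim that $(u,u')=\sum_im_i(w_i,w'_i)$ for some integers $m_i\ge5s^2$.

Start with every coefficient equal to $M=5s^2+4RK$. For large $C$ we have $M\Sigma\le\gamma n/2$, so the remainder $(u-M\Sigma,u'-M\Sigma)$ is a nonnegative real combination of the first and last pairs. Round these two coefficients down. What is left is an integer vector $(e,e')$ with entries in $[0,2RK]$, and
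$$(e,e')=e\,(K+1,K)+e'\,(K,K+1)-(e+e')\,(K,K).$$
This proves the claim.

Apply the claim to both input values. For each of them, put $m_i$ abstract *templates* with that input into a group $i$. Each template of group $i$ has $w_i$ *clones* among the agents of the first execution, and $w'_i$ clones among those of the second. We maintain the invariant that all clones of a template, in both executions, are in the same state.

**Links within a group.** Fix a round. Arrange the templates of each group on a cycle, with equal states consecutive. In each execution, arrange the clones of the group on a single cycle that winds $w_i$ times, or $w'_i$ times, around this one.

Group $i$ has at least $10s^2$ templates. So it has a state $a_i$ such that at least $4s$ templates are in state $a_i$ and have both cycle neighbors in state $a_i$. Reserve $2s$ of these for each adjacent group.

**Links between groups $i$ and $i+1$.** For $0\le j\le s$, consider the next state of an agent in state $a_i$ whose neighbors are two agents in state $a_i$ and $j$ further agents in state $a_{i+1}$. Each of these neighborhoods can be realized in the present round by some connected graph, so each outcome is one of the $s$ states. Two values $j<j'$ therefore give the same outcome. Let $d=j'-j$. Choose a set $A$ of $2d$ reserved templates in group $i$, and a set $B$ of $j+j'$ reserved templates in group $i+1$.

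Consider either execution, and let $w$ and $\hat w$ be its numbers of clones per template in the two groups. Then $w\ge2s$ and $|\hat w-w|\le1$. Hence the integer
$$r=dw+(j+j')(\hat w-w)$$
lies between $0$ and $2dw$. It satisfies
$$rj'+(2dw-r)j=d\,(j+j')\,\hat w .$$

Write out the clones of $B$ in a fixed order, $d$ times over. Cut this list into $r$ consecutive segments of length $j'$ and $2dw-r$ of length $j$. No segment contains a repetition. Join each clone of $A$ to the agents of one segment.

Each clone of $B$ gains exactly $d$ neighbors in state $a_i$. Each clone of $A$ gains $j$ or $j'$ neighbors in state $a_{i+1}$, with the same outcome in both cases. So the invariant is preserved. Consecutive groups are joined by at least one edge, and both graphs are therefore connected. ∎

## 6 Handshakes alone do not help

On a ring, an agent can remember its whole neighborhood at the price of a constant factor in memory. The confusion used in Section 5 is then unavailable, and we need a different argument.

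**Theorem 4.** Fix $\varepsilon<1/2$. Consider an algorithm with handshakes and no clock that solves $\varepsilon$-averaging on dynamic rings of all sizes, under staggered wake-ups. Its executions on dynamic rings with $n$ agents use $\Omega(n^{1/4})$ states.

Fix the algorithm and $n$. Let $S$ consist of the states used on dynamic rings with $n$ agents, together with one dormant state for each input. We write $\bot$ for the dormant state with input $0$, and put $s=|S|$. Fix an input vector $\mu$ with $n_0<n$ zeros, and assume that
$$n_0\ge50s^4 .$$

We will find a state that recurs forever in an execution from $\mu$, and also in larger executions whose inputs are almost all $0$. To do so, we use a linear program that measures the cost of converting a steady supply of agents with input $0$ into agents that have settled. Lemma 7 shows that this cost is bounded, and Lemma 8 turns a solution of bounded cost into an execution.

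### 6.1 Technical preliminaries

#### 6.1.1 Windows and runs

We always number ports so that port $1$ points clockwise. Apart from spontaneous wake-ups, the next state of an agent is then a function $\delta$ of its *window*, the word of seven states centered at the agent. Put $g(h)=\delta(h^7)$; in particular $g(\bot)=\bot$.

View a window as an arc from its first six letters to its last six. A vector indexed by windows is *balanced* if it is a circulation in this digraph. The window counts of a cyclic word are balanced and have connected support. Conversely, by Euler's theorem, every nonzero balanced vector of nonnegative integers with connected support comes from a cyclic word.

Consider an execution from $\mu$ in which one agent, with input $1$, is awake at time $0$, and nobody else wakes spontaneously. Let $w_t$ be the cyclic word of the states at time $t$, in the order of the ring of round $t+1$. We call this execution a *run* if $(w_t)$ is eventually periodic and each $w_t$ consists of at most $2s^2$ blocks of equal letters.

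An agent is *quiet* when its window is constant, and its state then evolves by $g$. In a run, at most $12s^2$ agents fail to be quiet at any one time. Since $n_0>48s^4$, we obtain:

$(\ast)$ *In any interval of at most $4s^2$ times, some agent with input $0$ is quiet throughout.*

After $s$ quiet rounds, the state of an agent lies on a cycle of $g$ of length at most $s$.

**Lemma 6.** In a run, $w_t$ contains $\bot^7$ for every $t\le2s^2$. Moreover, let $1\le\pi\le s$. For every $t$ there is $j\in\{1,\dots,s\}$ such that $w_t$ shares a window with $w_{t+j\pi}$ and, if $t>2s^2$, also with $w_{t-j\pi}$.

*Proof.* Apply $(\ast)$ to the interval from $\max(0,t-2s^2)$ to $t+s^2$. If $t\le2s^2$, the agent obtained is dormant throughout. Otherwise its state has some period $j\le s$ between times $t-s^2$ and $t+s^2$. ∎

Let $a$ be a state of period $\pi\le s$ under $g$. A run has *type* $a$ if there is a positive multiple $P$ of $\pi$ such that

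* $w_{t+P}=w_t$ for all $t\ge P$, and
* $w_t$ contains $(g^t(a))^7$ for $P\le t\le P+s^2$.

Any multiple of such a $P$ works as well. Every run has a type: take for $P$ a large multiple of $s!$ and of the period of the run, and apply $(\ast)$ to $[P-s,P+s^2]$. We consider only the types that some run has. There are at most $s$ of them.

#### 6.1.2 A discounted linear program

Fix a type $a$ of period $\pi$. A *pattern* is a window together with a *phase* in $\mathbb Z/\pi\mathbb Z$; a window that occurs at time $t$ has phase $t$. Let $E_a$ be the set of patterns that occur in runs of type $a$. Let $F_a\subseteq E_a$ consist of those that occur infinitely often in some run of type $a$.

A vector $x$ indexed by $E_a$ is *balanced* if it is balanced in each phase. We define linear maps $\mathrm{pre}$ and $\mathrm{post}$ from such vectors to vectors indexed by $S\times\mathbb Z/\pi\mathbb Z$. A pattern with window $v$, center $h$ and phase $\tau$ contributes one unit to $\mathrm{pre}$ at $(h,\tau)$, and one unit to $\mathrm{post}$ at $(\delta(v),\tau+1)$. Let $\mathbf e$ be the unit vector at $(\bot,0)$, and let $\mathrm{cost}(x)=\sum_{p\notin F_a}x_p$. For $0<z<1$, put
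$$H_a(z)=\min\{\mathrm{cost}(x):\ x\ge0\text{ balanced},\ \ \mathrm{pre}\,x-z\,\mathrm{post}\,x=\mathbf e\}.$$

The program is feasible: give $\bot^7$ the weight $z^\tau/(1-z^\pi)$ in phase $\tau$, for $0\le\tau<\pi$. By duality, there is a function $\psi$ on $S\times\mathbb Z/\pi\mathbb Z$ with $\psi(\bot,0)=H_a(z)$ and
$$\langle\psi,\mathrm{pre}\,x\rangle-z\,\langle\psi,\mathrm{post}\,x\rangle\le\mathrm{cost}(x)\qquad\text{for all balanced }x\ge0. \tag{1}$$

### 6.2 The staircase

**Lemma 7.** Some type $a$ satisfies $\liminf_{z\to1}H_a(z)<\infty$.

*Proof.* Suppose not. Put
$$c=11s,\qquad L=cs^2,\qquad m=2L+13,\qquad T=s!\,s^n .$$
Let $\eta>0$ be small in terms of $m$ and $T$. Choose $z\in(1-\eta,1)$ such that $H_a(z)\ge1/\eta$ for every type $a$. Let $\phi_a$ be the dual solution divided by $H_a(z)$, so that $\phi_a(\bot,0)=1$.

**The run.** For each type $a$, reserve a fixed *pool* of $m$ agents with input $0$. This is possible because $sm\le n_0$. At time $t$, rank the agents of pool $a$ by decreasing value of $\phi_a(\text{state},t)$, giving consecutive ranks to equal states and breaking ties by a fixed rule. Place the pool on an arc of the ring, with its ranks in the order
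$$\dots,6,4,2,1,3,5,\dots$$
Place the agents outside the pools on one more arc, sorted by state.

The ring has at most $s(2s-1)+s=2s^2$ blocks. It depends only on the current states and on $t\bmod s!$. These data coincide at two times $t_1<t_2\le T$, and are periodic from $t_1$ on. So we have a run, and it has some type $a$. From now on we consider only pool $a$.

Let $\Theta$ be the set of values of $\phi_a$, so that $|\Theta|\le s^2$. Let $W_t(k)$ be the sum of the $k$ largest values in the pool at time $t$, interpolated linearly on $[0,m]$. This function is concave, its slopes lie in $\Theta$, and $W_0(k)=k$.

**Cuts.** An integer $k\in[6,m-6]$ is a *cut* at time $t$ if the ranks $k-5,\dots,k+6$ are all in the same state. There are at most $s-1$ changes of state along the ranking, and each excludes at most 11 integers. So every subinterval of $[6,m-6]$ of length $c$ contains a cut.

The first $k$ ranks occupy an arc. If $k$ is a cut, their windows are the same as if this arc were closed into a cycle. Their patterns therefore form a balanced vector, and (1) gives
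$$z\,W_{t+1}(k)\ge W_t(k)-\eta m. \tag{2}$$
For $t\ge t_1$ all these patterns lie in $F_a$, so the cost vanishes and
$$z\,W_{t+1}(k)\ge W_t(k). \tag{3}$$

**The top of the pool stays positive.** Define a convex function $G$ as follows. It vanishes on $(-\infty,0]$. It then takes the slopes $1-\theta$, for $\theta\in\Theta$ with $\theta<1$, in increasing order, each over a length $c$, with the last slope continuing forever. If there is no such $\theta$, then $G=0$. Put
$$B_t(y)=y-G(y-r_t)-e_t,$$
where
$$r_0=L+7,\quad r_{t+1}=r_t-m(1/z-1),\qquad e_0=0,\quad e_{t+1}=(e_t+\eta m)/z .$$
We take $\eta$ so small that $r_t\ge L+6$ and $e_t\le1$ for all $t\le T$. This requirement does not involve $\phi_a$.

We claim that $W_t\ge B_t$ on $[0,m]$ for all $t\le T$. This holds at time $0$. Assume it at a time $t<T$. Convexity gives $G(y)/z\le G(y+m(1/z-1))$ for all $y\le m$. Together with (2), this yields $W_{t+1}(k)\ge B_{t+1}(k)$ at every cut $k$ of time $t$.

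Now let $y\in(0,m]$, and let $\theta$ be the left slope of $W_{t+1}$ at $y$. If $\theta\ge1$, then $W_{t+1}(y)\ge y\ge B_{t+1}(y)$. Otherwise $B_{t+1}$ has slope $\theta$ on an interval of length $c$ inside $[6,m-6]$. That interval contains a cut, so Lemma 2 gives $W_{t+1}(y)\ge B_{t+1}(y)$. This proves the claim. In particular,
$$W_t(k)>0\qquad\text{for }6\le k\le L+6\text{ and }t\le T. \tag{4}$$

**The contradiction.** On $I=[6,6+c|\Theta|]$, let $B$ be a concave function that takes each slope of $\Theta$ over a length $c$. Put $\Lambda_t=\min_I(W_t-B)$, and let $t_1\le t<t_2$.

Take a point where the minimum $\Lambda_{t+1}$ is attained, and a slope $\theta$ of $W_{t+1}$ there. The piece of $B$ with slope $\theta$ contains a cut $k$ of time $t$. By Lemma 2, (3) and (4),
$$\Lambda_{t+1}\ge W_{t+1}(k)-B(k)\ge W_t(k)/z-B(k)>W_t(k)-B(k)\ge\Lambda_t .$$
This contradicts $\Lambda_{t_2}=\Lambda_{t_1}$. ∎

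### 6.3 From the linear program to an execution

**Lemma 8.** Let $a$ be as in Lemma 7. There are executions on dynamic rings, with an arbitrarily small fraction of inputs $1$, in which the state $a$ occurs infinitely often.

*Proof.* Choose finitely many runs of type $a$ such that each pattern of $E_a$ occurs in one of them, and each pattern of $F_a$ occurs infinitely often in one of them. Choose one $P$ that works for all these runs. In this family, every pattern of $E_a$ occurs before time $2P$, and every pattern of $F_a$ occurs during $[P,2P)$. A *copy* is one of these runs, launched at a time that is a multiple of $\pi$.

**A rational solution.** Take $z_i\to1$ with $H_a(z_i)$ bounded, and take optimal basic solutions. Infinitely many of them have the same basis. Cramer's rule then gives a vector $x(z)$ of rational functions over $\mathbb Q$ that agrees with these solutions, and hence satisfies the equality constraints identically.

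Summing the coordinates of $\mathrm{pre}\,x-z\,\mathrm{post}\,x=\mathbf e$ gives $(1-z)\sum_px_p(z)=1$. Since $x\ge0$ at the selected $z_i$, the limit $y=\lim_{z\to1}(1-z)x(z)$ exists and is nonnegative. Since the cost is bounded, the coordinates outside $F_a$ have no pole at $1$. Clearing denominators, we obtain
$$q(z)\,x(z)=u(z)+\frac{y}{1-z},$$
where $q$ and $u$ are polynomials and $q(1)=1$. For $p\notin F_a$ we have $y_p=0$ and $u_p(1)\ge0$.

**A signed schedule.** Let $d$ exceed the degrees of $q$ and $u$. Let the integer $M$ exceed the sum of the absolute values of their coefficients. For a large multiple $K$ of $\pi$, define $\kappa_t$ and $v_t$ by
$$\sum_t\kappa_tz^t=z^{2P}(1+z+\dots+z^{K-1})\,q(z),\qquad\sum_tv_tz^t=\Big(\sum_t\kappa_tz^t\Big)x(z).$$
Each $v_t$ is balanced, and
$$\mathrm{pre}\,v_t=\mathrm{post}\,v_{t-1}+\kappa_t\mathbf e. \tag{5}$$

These equations split by phase. They therefore remain true if we keep only the patterns of phase $t$ in $v_t$, and set $\kappa_t=0$ unless $\pi$ divides $t$. We do so, and then $\sum_t\kappa_t=K/\pi$. Equation (5) describes an execution that $\kappa_t$ dormant agents with input $0$ join at time $t$, except that some multiplicities may be negative.

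Let $K'=2P+K+d$, and call the times in $[2P,2P+d)\cup[2P+K,K')$ *exceptional*. Expanding the products shows the following.

* All entries of $v_t$, and all $\kappa_t$, are at least $-M$. They vanish for $t<2P$.
* At other than exceptional times, $\kappa_t$ and the entries of $v_t$ outside $F_a$ are nonnegative.
* For $t\ge K'$, we have $\kappa_t=0$, and $v_t$ is supported on $F_a$.

**Removing the negative entries.** Add, with weight $M$, every copy launched during $[0,2P+d)$ or $[K,K')$. At an exceptional time $t$, these include all copies launched in $(t-2P,t]$. So they use every pattern of $E_a$ of phase $t$, and they bring new agents in state $\bot$ if $\pi$ divides $t$. At every time $t\ge2P$, the copies launched in $[0,P)$ use every pattern of $F_a$ of phase $t$. All pattern counts and all arrivals are now nonnegative.

**Connecting the schedule.** Add, with weight $1/K$, every copy launched during $[0,K']$. These copies use all patterns of $E_a$ of the current phase during $[2P,K']$, and all patterns of $F_a$ of the current phase afterwards. So at each time $t$, the support of the whole schedule is exactly the set of patterns used by these copies. We check that this set is connected.

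If $t\le K'$, then for each chosen run, all words $w_\tau$ with $\tau\le t$ and $\tau\equiv t\pmod\pi$ are present. The backward steps of Lemma 6 connect each of them to a word that contains $\bot^7$.

If $t>K'$, then by periodicity the words present are the $w_\tau$ with $\tau\ge t-K'$ and $\tau\equiv t\pmod\pi$. The forward steps of Lemma 6 have length at most $s^2$. They therefore lead each such $\tau$ into an interval $[iP,iP+s^2]$ with $i\ge1$, where the word contains $(g^t(a))^7$.

**The execution.** Multiply the schedule by a common denominator. At each time, Euler's theorem gives a single cyclic word with the prescribed windows. Place the agents that have already arrived along this word. By (5) and its analogue for the copies, their states match its letters, by induction on time.

The agents that have not yet arrived remain dormant. Such agents exist only before time $K'$, when the word contains $\bot^7$. Insert them between the fourth and fifth letters of that window. They have no awake neighbor, and they change nobody's next state. When a copy is launched, its initially awake agent wakes spontaneously.

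This is an execution on a single ring in every round. The state $a$ occurs at all large times divisible by $\pi$. Before scaling, the total weight of the copies is bounded independently of $K$, while the additional agents with input $0$ have weight $K/\pi$. The fraction of inputs $1$ therefore tends to zero as $K\to\infty$. ∎

### 6.4 Proof of the theorem

Take $n_0=\lfloor(\frac12-\varepsilon)n\rfloor$, and suppose that $n_0\ge50s^4$. Let $a$ be given by Lemma 7. This state recurs forever in a run from $\mu$. So it is not dormant, and its output is at least $\bar\mu-\varepsilon\ge\frac12$.

By Lemma 8, the same state recurs forever in executions whose average is arbitrarily close to $0$. Its output is therefore at most $\varepsilon<\frac12$, a contradiction. Hence $50s^4>n_0$. ∎

## 7 Discussion

Theorems 3 and 4 account for the two logarithmic costs met in the introduction. The first reflects the need of a broadcasting agent to count its neighbors, which is what the degree register of MaxMetropolis does. The second shows that the staircase is a real obstacle for clockless agents: under the assumptions of Theorem 4, every algorithm with few states is exposed to one. Theorem 2 escapes both costs, because handshakes remove the need to count and the clock lets the permitted values keep moving.

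Three questions remain open.

1. We prove no lower bound when both facilities are present, and we do not know whether $\log\log n$ is optimal there.
2. Theorem 3 uses degrees as large as the number of states. We do not know whether a clock alone helps on networks of bounded degree.
3. Theorem 4 uses staggered wake-ups to launch delayed copies, and it fools the algorithm on a ring much larger than $n$. It leaves open the case of agents that have handshakes and no round counter, but start simultaneously or know $n$.
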